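# Least Squares Ensembles with Correlated Features: the Price of Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares ensemble averages unregularized fits, each made on a random subset of the features. For isotropic features, LeJeune, Javadi and Baraniuk (2020) proved that a tuned ensemble asymptotically attains the Bayes risk, which is the risk of ridge regression. They asked whether the ensemble, or an extension of it, does so for a general covariance $\Sigma$. We answer this question. We prove an *impossibility theorem*: if pairwise dependence persists as the dimension grows, then no ensemble that selects features by independent coin flips is optimal, whatever the biases of the coins and however its output is linearly corrected. In contrast, a determinantal sampler that never sees the training data is optimal for every $\Sigma$ with bounded condition number $\kappa$. We then *order* the coin-flipping rules by the factor of extra data they need, in the worst case, to come within a constant factor of ridge regression. This factor is $\Theta(\kappa)$ for uniform coins and for coins equal to ridge leverage scores, $\Theta(\sqrt\kappa)$ for the coins suggested by dropout, and $\Theta(\log\kappa)$ for coins derived from a matrix logarithm. No coin-flipping rule that respects the symmetries of $\Sigma$ improves on the last order.

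## 1 Introduction

Many prediction methods average simple models, each of which sees only a random subset of the features (Ho, 1998; Breiman, 2001). None of the models is penalized, yet their average behaves as though it were. In linear regression, this implicit regularization can be compared with the best explicit one.

Formally, let $y=X\beta+\sigma\zeta$. The rows of $X\in\mathbb R^{n\times p}$ are $\mathcal N(0,\Sigma)$, the coefficients are $\beta\sim\mathcal N(0,sI)$, and the noise is $\zeta\sim\mathcal N(0,I)$, all independently. The *risk* of an estimator is
$$R=\mathbb E\,(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta).$$
It is minimized by the posterior mean, which is ridge regression with penalty $\sigma^2/s$. We denote the minimum by $R^{\rm ridge}$.

For $S\subseteq\{1,\dots,p\}$, let $\hat\beta_S$ be the ordinary least squares fit on the columns in $S$, padded with zeros. A *sampler* $\nu$ is a distribution over subsets. It may depend on $(\Sigma,s,\sigma,n)$ but not on the data $(X,y)$. Its *ensemble* is
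$$\hat\beta_\nu=\mathbb E_{S\sim\nu}\,\hat\beta_S ,$$
with risk $R(\nu)$. The usual samplers are *coins*: feature $i$ is included with probability $\pi_i$, independently of the others.

LeJeune et al. (2020) proved that when $\Sigma=I$, uniform coins with a tuned bias attain $R^{\rm ridge}$ as $n,p\to\infty$. In their Section 5.1 they pose the case $\Sigma\ne I$ as an open question. They expect uniform sampling to fail, and by analogy with dropout they suggest a different coin for each feature.

Our first main result is that no choice of coins suffices when features are correlated. Positively dependent selections fail as well. The Bayes risk is nonetheless attained by a negatively dependent sampler, the *determinantal* law
$$\nu(S)=\frac{\det(\Sigma_{SS}/t)}{\det B_t},\qquad B_t=I+\Sigma/t, \tag{1}$$
at a particular scale $t>0$.

Coins are far simpler than (1), so we also ask how much they lose. When $B_t$ is diagonal, (1) consists of coins with $1-\pi_i=1/(B_t)_{ii}$. In general, one obtains coins by replacing $B_t$ with a diagonal matrix $\Psi$ and setting $1-\pi_i=1/\Psi_{ii}$. Viewed as a covariance, $\Psi$ can preserve the marginal precisions of $B_t$, its marginal variances, or its determinant (and hence its Gaussian entropy). Table 1 lists these rules. Precision matching gives the ridge leverage scores, and variance matching gives the dropout probabilities of LeJeune et al.

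| **Rule** | **Inclusion probability** $\pi_i$ | **Price** |
|---|---|---|
| Uniform coins | $1/(1+t)$ | $\Theta(\kappa)$ |
| Precision-matching coins | $1-(B_t^{-1})_{ii}$ | $\Theta(\kappa)$ |
| Variance-matching coins | $1-1/(B_t)_{ii}$ | $\Theta(\sqrt\kappa)$ |
| Entropy-matching coins | $1-\exp(-(\log B_t)_{ii})$ | $\Theta(\log\kappa)$ |
| Determinantal | dependent, eq. (1) | $1$ |

*Table 1: The sampling rules analyzed in this paper. Each has a tuning parameter $t>0$. The price (Definition 3) is a worst case over covariances with condition number at most $\kappa$.*

Our second main result is the last column of the table. It orders the rules by the number of examples they need to compete with ridge regression.

*Outline.* Section 2 states the results and reviews earlier work. Section 3 computes the risk of an ensemble and shows that the determinantal sampler is optimal. Section 4 proves the impossibility theorem, and Section 5 proves the ordering theorem. Section 6 discusses implications and limitations.

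## 2 Summary of Contributions

### 2.1 Main Results

We consider sequences of problems with
$$p\to\infty,\qquad p/n\to\gamma\in(0,\infty),\qquad s=\rho^2/p,\qquad I\preceq\Sigma\preceq\kappa I, \tag{2}$$
where $\rho,\sigma>0$ and $\kappa\geq1$ are fixed. The normalization of $\Sigma$ is harmless, since a common scale can be absorbed into $\rho$. The letters $c,C$ denote positive constants that depend only on $(\kappa,\gamma,\rho,\sigma)$.

Least squares needs more examples than features. We therefore fix some $\varepsilon>0$ and replace any set with $|S|>(1-\varepsilon)n$ by the empty set. A sequence of samplers, together with its $\varepsilon$, is *admissible* if the probability of this replacement tends to zero.

A sampler is *associated* if $\operatorname{Cov}(f(S),g(S))\ge0$ for all increasing $f$ and $g$. This holds whenever $S$ is an increasing function of independent random variables (Esary et al., 1967). Examples are coins, coins shared by groups of features, and coins with a common random bias.

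Let $\mu>0$ be the solution of
$$n=\operatorname{tr}H+\frac{\sigma^2}{s\mu},\qquad H=\Sigma(\Sigma+\mu I)^{-1}. \tag{3}$$
The right side of the first equation decreases in $\mu$ from $\infty$ to $0$, so the solution is unique. Since $0\le \operatorname{tr}H\le\kappa p/\mu$, we have $c\le\mu\le C$ for large $p$. We measure dependence between features by
$$\delta=\frac1p\sum_{i}\max_{j\ne i}H_{ij}^4 ,$$
where $H_{ij}^4$ is the fourth power of an entry.

**Theorem 1 (Impossibility theorem).** *Let $\nu$ be admissible.*

1. *(Associated samplers) If $\nu$ is associated, then $R(\nu)\ge R^{\rm ridge}+c\,\delta^2-o(1)$.*
2. *(Corrected coins) If $\nu$ consists of coins, then the same lower bound holds for the risk of $D\hat\beta_\nu$, for any deterministic matrices $D$ of bounded operator norm.*

We have $\delta=0$ only when $\Sigma$ is diagonal. If the absolute row sums of $\Sigma$ are bounded, then $\delta$ is at least a constant times $p^{-1}\sum_i\max_{j\ne i}\Sigma_{ij}^4$ (Section 4). The gap therefore persists for first-order autoregressive features with any fixed nonzero correlation, and for copies of any fixed non-diagonal block.

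**Theorem 2 (An optimal sampler).** *The sampler (1) with $t=\mu$ is admissible, and its risk is $R^{\rm ridge}+o(1)$.*

To compare the remaining rules, we give them more data than ridge regression. A *rule* assigns to each $\Sigma$ a set of samplers over which we may tune. We indicate the sample size by a subscript.

**Definition 3 (Price of a rule).** *Fix a tolerance $A>1$. The price of a rule at condition number $\kappa$ is the infimum of all $L\ge1$ with the following property. For every sequence of problems (2), the rule contains samplers $\nu$, admissible for $N=\lceil Ln\rceil$ examples, such that*
$$\limsup\, R_N(\nu)/R^{\rm ridge}_n\le A .$$

We call a rule *symmetric* if every permutation of the features that preserves $\Sigma$ also preserves the inclusion probabilities of its samplers. All rules in Table 1 are symmetric.

**Theorem 4 (Ordering theorem).** *Fix $A>1$. As $\kappa\to\infty$, the prices are those in Table 1, with constants depending only on $A$. Moreover, every symmetric rule whose samplers are associated has price $\Omega(\log\kappa)$.*

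### 2.2 Related Work

Feature subsampling was related to ridge regression by LeJeune et al. (2020) for $\Sigma=I$, and by Mentch and Zhou (2020) for orthogonal designs. For general $\Sigma$, Patil and LeJeune (2024) prove an equivalence with ridge regression for sketches that are asymptotically free from the data, such as dense random projections. Freeness of coordinate subsets from a fixed matrix is known under incoherence conditions (Kunisky, 2023), which exclude the persistent dependence considered here. Analogous equivalences hold for subsampling of examples (Patil and Du, 2023; Du and Patil, 2024). We know of no earlier lower bound that holds for all non-uniform coins, and no earlier determination of the prices in Table 1.

Risk formulas for ensembles with general covariances were derived by Loureiro et al. (2022) and, with the replica method, by Ruben and Pehlevan (2023). Proposition 5 is a formula of this type. We prove it directly for unpenalized fits, using the second-order Stein formula of Bellec and Zhang (2021). Bellec et al. (2025) apply similar tools to ensembles.

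The mean of a determinantal projection was computed by Mutný et al. (2020); see also Dereziński et al. (2020). Applied to $X^\top X$, their identity gives an ensemble equal to ridge regression, but each subset then depends on all the training inputs. Theorem 2 shows that the population covariance suffices, provided the scale is raised from $\sigma^2/(sn)$ to $\mu$.

Standard guarantees for ridge leverage scores oversample by a logarithm that grows with the dimension (Alaoui and Mahoney, 2015), which is not admissible under (2). Our upper bounds use a dimension-free comparison instead (Proposition 7). It has two precedents. Lyons and Steif (2003) dominate stationary determinantal processes by coins defined through a geometric mean. Launay et al. (2020) dominate a finite determinantal process by coins that depend on an ordering of its points. Their coins obey the same log-determinant bound on expected size as ours, but they are not symmetric.

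Margossian et al. (2025) show that a diagonal approximation of a non-diagonal covariance can match at most one of its variances, precisions and determinant. Table 1 uses these three criteria. Section 4 also uses their device of comparing variances and precisions through conditional variances. Yaskov (2016) similarly deduces concentration of a quadratic form from a limit law for resolvents.

## 3 Risk of an Ensemble

We work in whitened coordinates: $Z=X\Sigma^{-1/2}$, $\theta=\Sigma^{1/2}\beta$ and $\hat\theta=\Sigma^{1/2}\hat\beta$. Then $R=\mathbb E\|\hat\theta-\theta\|^2$ and $\theta\sim\mathcal N(0,s\Sigma)$. Let $a_i=\Sigma^{1/2}e_i$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in S\}$, and put
$$M=\mathbb E_{S\sim\nu}P_S .$$
Thus $0\preceq M\preceq I$ and $\operatorname{tr}M=\mathbb E|S|$. For an admissible sampler, discarding large sets changes $M$ by $o(1)$ in operator norm.

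The fit $\hat\theta_S$ regresses $y$ on $ZP_S$. Given $\theta$, the vector $y-ZP_S\theta$ is centered and independent of $ZP_S$. Hence
$$\hat\theta_S=P_S\theta+\Delta_S,\qquad\mathbb E[\Delta_S\mid\theta]=0,\qquad \mathbb E[\hat\theta_\nu\mid\theta]=(M+o(1))\theta. \tag{4}$$

We use two published results.

* *Ridge risk* (Dobriban and Wager, 2018, Theorem 2.1). Under (2),
$$R^{\rm ridge}=R_*+o(1),\qquad R_*:=s\mu\operatorname{tr}H=ns\mu-\sigma^2. \tag{5}$$
They prove almost sure convergence of the conditional risk when the spectral distribution of $\Sigma$ converges. The form (5) follows by bounded convergence along subsequences. Note that $R_*\ge c$.
* *Concentration* (Pemantle and Peres, 2014, Theorem 3.2). Let $S$ be determinantal with a symmetric kernel, which includes the case of coins. If $f$ changes by at most $1$ when one element is added, then
$$\Pr(|f(S)-\mathbb Ef(S)|>a)\le5\exp\big(-a^2/(16(a+2\mathbb E|S|))\big). \tag{6}$$

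**Proposition 5 (Risk formula).** *Let $\nu$ be an admissible coin or determinantal sampler, and let $R=R(\nu)$. For deterministic $D$ of bounded operator norm, the risk of $D\hat\theta_\nu$ is*
$$R_D=s\big\|(I-DM)\Sigma^{1/2}\big\|_F^2+\frac{\|DM\|_F^2}{n}\,(\sigma^2+R)+o(1). \tag{7}$$

*Proof.* By (4), the first term is the squared bias. The variance is $\mathbb E\,\Delta_S^\top W\Delta_T$, where $W=D^\top D$ and $S,T$ are independent draws. By Lemma 9 in Appendix A, averaged over $\theta$, it equals
$$\mathbb E_{S,T}\Big[\tfrac1n\operatorname{tr}(P_SWP_T)\,g_{S,T}\Big]+o(1),\qquad g_{S,T}=\sigma^2+\mathbb E\,(\theta-\hat\theta_S)^\top(\theta-\hat\theta_T).$$
The numbers $g_{S,T}$ are uniformly bounded, and their mean is $\sigma^2+R$.

Adding an element to $S$ or $T$ adds a rank-one projection to $P_S$ or $P_T$, so it changes the trace by at most $\|W\|$. Before large sets are discarded, $(S,T)$ is determinantal on $2p$ points. By (6) and admissibility, $\frac1n\operatorname{tr}(P_SWP_T)$ is therefore within $o(1)$ in $L^1$ of $\frac1n\operatorname{tr}(MWM)=\frac1n\|DM\|_F^2$. ∎

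Completing the square shows that, for every matrix $Y$,
$$s\big\|(I-Y)\Sigma^{1/2}\big\|_F^2+s\mu\|Y\|_F^2=R_*+s\big\|(Y-H)(\Sigma+\mu I)^{1/2}\big\|_F^2 .$$
By (5), $(\sigma^2+R)/n=s\mu+(R-R_*)/n$. Thus (7) becomes
$$R_D-R_*=s\big\|(DM-H)(\Sigma+\mu I)^{1/2}\big\|_F^2+\frac{\|DM\|_F^2}{n}(R-R_*)+o(1). \tag{8}$$

*Proof of Theorem 2.* Differentiate the logarithm of the identity $\sum_S\det(\Sigma_{SS}/\mu)=\det(I+\Sigma/\mu)$ with respect to $\Sigma$. This gives the formula of Mutný et al. (2020),
$$\mathbb E\,(\Sigma_{SS})^{-1}=(\Sigma+\mu I)^{-1},$$
where the inverse on the left is padded with zeros. Since $P_S=\Sigma^{1/2}(\Sigma_{SS})^{-1}\Sigma^{1/2}$, we obtain $M=H$.

By (3), $\mathbb E|S|=\operatorname{tr}H\le(1-c)n$, so the sampler is admissible by (6). With $D=I$, eq. (8) reads $(1-\|H\|_F^2/n)(R-R_*)=o(1)$. As $\|H\|_F^2\le\operatorname{tr}H$, it follows that $R=R_*+o(1)$. ∎

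## 4 Proof of Impossibility Theorem

The proof shows that an optimal sampler must have $M\approx H$, and that association forbids this. Let $\xi_i=\mathbf 1\{i\in S\}$ and $\pi_i=\mathbb E\xi_i$. Define
$$v_i=a_i^\top(I-P_{S\setminus i})\,a_i ,$$
the conditional variance of feature $i$ given the other selected features. It lies in $[1,\kappa]$ and is a decreasing function of $S$. We also define
$$\Gamma=\Sigma^{1/2}(I-M)\Sigma^{1/2},\qquad\Omega=\Sigma^{-1/2}M\Sigma^{-1/2},\qquad\Lambda=\Sigma^{-1/2}M\Sigma^{1/2}.$$
Here $\Gamma$ is the mean covariance left unexplained by $S$, the matrix $\Omega=\mathbb E(\Sigma_{SS})^{-1}$ is the mean precision within $S$, and $\Lambda=\Omega\Sigma$. A diagonal entry of a precision matrix is the reciprocal of a conditional variance. Treating $i\in S$ and $i\notin S$ separately, we find
$$\Gamma_{ii}=\mathbb E[(1-\xi_i)v_i],\qquad\Omega_{ii}=\mathbb E[\xi_i/v_i],\qquad\Lambda_{ii}=\pi_i . \tag{9}$$

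If $M=H$, then
$$\Gamma=\mu H,\qquad\Omega=(I-H)/\mu,\qquad\Lambda=H, \tag{10}$$
and so $\Gamma_{ii}\Omega_{ii}=\pi_i(1-\pi_i)$. For an associated sampler, this product is too large.

**Lemma 6 (Variance-precision trade-off).** *If $\nu$ is associated, then for all $i\ne j$,*
$$\Gamma_{ii}\,\Omega_{ii}\ \ge\ \pi_i(1-\pi_i)\big(1+\pi_j^2\,\Gamma_{ij}^4/\kappa^4\big). \tag{11}$$

*Proof.* The functions $1-\xi_i$ and $v_i$ are decreasing, while $\xi_i$ and $1/v_i$ are increasing. By (9) and association,
$$\Gamma_{ii}\Omega_{ii}\ge\pi_i(1-\pi_i)\,\mathbb E[v_i]\,\mathbb E[1/v_i].$$
If $v_i'$ is an independent copy of $v_i$, then
$$\mathbb E[v_i]\,\mathbb E[1/v_i]-1=\mathbb E\frac{(v_i-v_i')^2}{2v_iv_i'}\ge\frac{\operatorname{Var}v_i}{\kappa^2}.$$
It remains to show that $\operatorname{Var}v_i\ge\pi_j^2\Gamma_{ij}^4/\kappa^2$.

Put $T=S\setminus\{i,j\}$. Conditioning on feature $j$ lowers the variance of feature $i$ by
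$$d=v_i(S\setminus j)-v_i(S\cup j)=\frac{(a_i^\top(I-P_T)a_j)^2}{a_j^\top(I-P_T)a_j}.$$
We have $(1-\xi_j)d\ge(a_i^\top(I-P_S)a_j)^2/\kappa$. Indeed, the right side vanishes if $S$ contains $i$ or $j$, and otherwise $T=S$. By Jensen's inequality, $\mathbb E[(1-\xi_j)d]\ge\Gamma_{ij}^2/\kappa$.

Now write $-v_i(S)=-v_i(S\cup j)-(1-\xi_j)d$. The first term is increasing in $S$, so its covariance with $\xi_j$ is nonnegative. The covariance of the second term with $\xi_j$ is $\pi_j\mathbb E[(1-\xi_j)d]$. Hence $\operatorname{Cov}(-v_i,\xi_j)\ge\pi_j\Gamma_{ij}^2/\kappa$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof for associated samplers.* We first show that
$$\|M-H\|_F\ge c\,\delta\sqrt p. \tag{12}$$
Let $h_i=H_{ii}$, which lies in $[\frac1{1+\mu},\frac\kappa{\kappa+\mu}]$. The left side of (11) minus its right side is a polynomial in the five bounded quantities $\Gamma_{ii},\Omega_{ii},\pi_i,\Gamma_{ij},\pi_j$. It is nonnegative by the lemma. At the values prescribed by (10), it equals
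$$-h_i(1-h_i)h_j^2\mu^4H_{ij}^4/\kappa^4\le-cH_{ij}^4 .$$
Replacing the five quantities one at a time, with $\pi_j$ last, gives
$$cH_{ij}^4\le|\Gamma_{ii}-\mu h_i|+\Big|\Omega_{ii}-\frac{1-h_i}{\mu}\Big|+|\pi_i-h_i|+|\Gamma_{ij}-\mu H_{ij}|+H_{ij}^4|\pi_j-h_j| .$$

For each $i$, choose $j\neq i$ to maximize $H_{ij}^4$, and sum over $i$. Since $\sum_iH_{ij}^4\le1$ for every $j$, the last terms add up to at most $\sum_j|\pi_j-h_j|$. Each of $\Gamma,\Omega,\Lambda$ is within $\kappa\|M-H\|_F$ of its value in (10), in Frobenius norm. Each of the five sums involves $p$ distinct entries of one of these differences, so it is at most $\kappa\sqrt p\,\|M-H\|_F$. This proves (12).

Ridge regression is the posterior mean, so every estimator satisfies $R-R^{\rm ridge}=\mathbb E\|\hat\theta-\hat\theta^{\rm ridge}\|^2$. By Theorem 2, the determinantal ensemble $\hat\theta^{\rm det}$ is therefore within $o(1)$ of $\hat\theta^{\rm ridge}$ in $L^2$. The triangle inequality, Jensen's inequality given $\theta$, and (4) yield
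$$\sqrt{R(\nu)-R^{\rm ridge}}\ \ge\ \sqrt{\mathbb E\|\hat\theta_\nu-\hat\theta^{\rm det}\|^2}-o(1)\ \ge\ \sqrt{\mathbb E\|(M-H)\theta\|^2}-o(1).$$
The last expectation is at least $s\|M-H\|_F^2$, which is at least $c\delta^2$ by (12). ∎

*Proof for corrected coins.* Whitening changes the norm of $D$ by a factor of at most $\sqrt\kappa$, so (8) applies. By the first part, $R-R_*\ge c\delta^2-o(1)$. Note also that $\|H\|_F^2\ge cp$ and $\delta\le1$.

If $\|DM-H\|_F\ge\frac12\|H\|_F$, the first term of (8) is at least $c$. Otherwise $\|DM\|_F\ge\frac12\|H\|_F$, and the second term is at least $c\delta^2-o(1)$. ∎

*Summable correlations.* We now justify the claim made after Theorem 1. Let $Q=(\Sigma+\mu I)^{-1}=(I-H)/\mu$, and suppose that the absolute row sums of $\Sigma$ are at most $b$. For $j\ne i$, the $(j,i)$ entry of $(\Sigma+\mu I)Q=I$ gives
$$|\Sigma_{ij}|\,Q_{ii}\le(b+\mu)\max_{l\ne i}|Q_{il}| .$$
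The claim follows because $Q_{ii}\ge1/(\kappa+\mu)$.

*Sets of fixed size.* The first part of Theorem 1 also holds for uniformly random sets of a fixed size $k$. Take the first $k$ features in a random order, and compare them with the first $\mathrm{Binomial}(p,k/p)$ features. The two projections are nested, so their expected squared Frobenius distance is at most $\sqrt p$. Hence (12) holds up to an error $o(\sqrt p)$.

## 5 Ordering of Sampling Rules

Throughout this section, $\mu$, $H$ and $R_*$ refer to ridge regression with $n$ examples. The ensemble has $N=\lceil Ln\rceil$ examples.

### 5.1 Entropy-matching Coins

By (12), coins cannot achieve $M=H$ unless $\Sigma$ is diagonal. They can always achieve $M\succeq H$, with expected size at most $\log\det B_\mu$.

**Proposition 7 (Domination).** *Coins with $\pi_i\ge1-\exp(-(\log B_\mu)_{ii})$ for all $i$ satisfy $M\succeq H$.*

*Proof.* Since $P_S$ increases with $S$, we may assume equality for all $i$. For $t\ge\mu$, let $Q_t=(\Sigma+tI)^{-1}$ and $h_i(t)=a_i^\top Q_ta_i=(\Sigma Q_t)_{ii}>0$. Attach to feature $i$ an independent Poisson process on $[\mu,\infty)$ with intensity $h_i(t)/t$. Because
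$$\int_\mu^\infty\frac{x\,dt}{t(x+t)}=\log(1+x/\mu),$$
its expected number of points is $(\log B_\mu)_{ii}$. The set $S$ of features with at least one point therefore has the law of the coins.

Fix a vector $u$ and define a residual $r_t$, starting from $r_\mu=u$. It is constant between points. At a point $t$ of process $i$, it makes the projection step
$$r\ \leftarrow\ r-\frac{a_i^\top Q_tr}{h_i(t)}\,a_i .$$
Consider $V_t=t\,r_t^\top Q_tr_t$. Between points,
$$\frac{dV_t}{dt}=r_t^\top(Q_t-tQ_t^2)\,r_t=r_t^\top Q_t\Sigma Q_t\,r_t .$$
A point of process $i$ lowers $V_t$ by $t(a_i^\top Q_tr)^2/h_i(t)$. Since $\sum_ia_ia_i^\top=\Sigma$, the expected rate of decrease is
$$\sum_i\frac{h_i(t)}t\cdot\frac{t\,(a_i^\top Q_tr_t)^2}{h_i(t)}=r_t^\top Q_t\Sigma Q_t\,r_t .$$
The two rates cancel. Moreover, $dV_t/dt\le\kappa V_t/t^2$ and all jumps are downward, so $V_t\le e^{\kappa/\mu}V_\mu$. Thus $V_t$ is a bounded martingale.

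It starts at $V_\mu=u^\top(I-H)u$. There are finitely many points and $tQ_t\to I$, so it converges to $\|r_\infty\|^2$. As $u-r_\infty$ lies in the range of $P_S$, we have $\|r_\infty\|^2\ge u^\top(I-P_S)u$. Taking expectations gives $u^\top(I-M)u\le u^\top(I-H)u$. ∎

### 5.2 Upper Bounds on the Price

**Proposition 8 (From size to price).** *Suppose that coins satisfy $M\succeq H$ and $\sum_i\pi_i\le K\operatorname{tr}H$, where $K$ is fixed. If $L>K$, they are admissible for $N$ examples, and*
$$R_N(\nu)\le\frac{L+K}{L-K}\,R_*+o(1).$$

*Proof.* Since $\operatorname{tr}H\le n$, we have $\mathbb E|S|\le(K/L)N$, and admissibility follows from (6). Let $\tau=\|M\|_F^2\le\operatorname{tr}M\le K\operatorname{tr}H$. Eq. (7), with $N$ examples and $D=I$, gives
$$(1-\tau/N)\,R_N(\nu)=s\operatorname{tr}\big[\Sigma(I-M)^2\big]+\sigma^2\tau/N+o(1).$$
Because $(I-M)^2\preceq I-M\preceq I-H$, the first term on the right is at most $s\operatorname{tr}[\Sigma(I-H)]=R_*$. Because $\sigma^2\le ns\mu$, the second is at most $(K/L)R_*$. Finally, $\tau/N\le K/L$. ∎

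The price of a rule that always contains such coins is thus at most $K(A+1)/(A-1)$.

*Proof of the upper bounds in Theorem 4.* Theorem 2 covers the determinantal rule. For the others, choose $t=\mu$ for entropy and variance matching, and $t=\mu/\kappa$ for uniform coins and precision matching. Jensen's inequality and $I\preceq\Sigma\preceq\kappa I$ give
$$\pi_i^{\rm ent}\ \le\ \pi_i^{\rm var}=\frac{\Sigma_{ii}}{\Sigma_{ii}+\mu}\ \le\ \pi_i^{\rm unif}=\frac{\kappa}{\kappa+\mu}\ \le\ \pi_i^{\rm prec}.$$
By Proposition 7, all four samplers satisfy $M\succeq H$. It suffices to prove $\pi_i\le Kh_i$ in each case, where $h_i=H_{ii}$.

* *Uniform coins and precision matching.* For $x>0$, we have $x/(x+\mu/\kappa)\le\kappa x/(x+\mu)$. Hence $\pi_i^{\rm prec}\le\kappa h_i$, and $K=\kappa$ works for both rules.

* *Variance matching.* Let $x=\Sigma_{ii}$. The concave function $z\mapsto z/(z+\mu)$ lies above its chord on $[1,\kappa]$, so $h_i\ge\frac{\kappa+\mu x}{(1+\mu)(\kappa+\mu)}$. Therefore
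$$\frac{\pi_i^{\rm var}}{h_i}\le\frac{(1+\mu)(\kappa+\mu)}{\kappa+\mu^2+\mu(x+\kappa/x)}\le\frac{(1+\mu)(\kappa+\mu)}{(\sqrt\kappa+\mu)^2}\le\sqrt\kappa ,$$
and $K=\sqrt\kappa$ works.

* *Entropy matching.* If $\mu<1$, then $h_i\ge\frac12$, so $\pi_i^{\rm ent}\le2h_i$. If $\mu\ge1$, apply the inequality $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$ to the eigenvalues $z\le\kappa$ of $\Sigma/\mu$. This gives $\pi_i^{\rm ent}\le(\log B_\mu)_{ii}\le(1+\log(1+\kappa))h_i$. In both cases $K=2+\log\kappa$ works. ∎

### 5.3 Lower Bounds on the Price

The lower bounds share one construction. Let $\Sigma$ be the direct sum of $k\to\infty$ copies of a fixed matrix $\Sigma_0$, and let $n=n_0k$ and $\rho=1$. Let $m$ be a positive integer such that
$$\operatorname{tr}\big[\Sigma_0(\Sigma_0+mI)^{-1}\big]<n_0. \tag{13}$$
Then we can choose $\sigma^2>0$, independent of $k$, so that (3) gives $\mu=m$. By (5), $R_*\le sn_0km$. For large $k$, admissibility implies
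$$\textstyle\sum_i\pi_i\le(1-\varepsilon)N+o(p)\le Ln_0k. \tag{14}$$

Suppose that in every copy, some direct summand with top eigenvalue $\lambda$ is missed entirely by $S$ with probability at least $q$. On that event, its top unit eigenvector $u$ satisfies $P_Su=0$. Hence $\|(I-M)u\|\ge u^\top(I-M)u\ge q$. By (4), the squared bias is at least $sk\lambda q^2-o(1)$, so
$$\liminf\,\frac{R_N(\nu)}{R^{\rm ridge}_n}\ \ge\ \frac{\lambda q^2}{n_0m}. \tag{15}$$

Let $E_d=I_d+\frac{\kappa-1}{d}\mathbf 1\mathbf 1^\top$. It has one eigenvalue $\kappa$ and $d-1$ eigenvalues $1$. In each case below, (13) holds because $\Sigma_0$ has at most $m+1$ unit eigenvalues and $n_0-1$ others. We take $\kappa$ large in terms of $A$.

*Proof for uniform coins and precision matching.* Take $\Sigma_0=E_2\oplus I_m$, $n_0=2$ and $m=\lfloor\kappa/(1024A)\rfloor$. Suppose that $L<m/4$. Under either rule, the features of $I_m$ have inclusion probability $1/(1+t)$, which is below $\frac12$ by (14). The features of $E_2$ have inclusion probability $\frac1{1+t}$ or $\frac12\big(\frac\kappa{\kappa+t}+\frac1{1+t}\big)$, and both values are below $\frac34$.

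Thus $q=\frac1{16}$ and $\lambda=\kappa$ are allowed in (15). The ratio is at least $\kappa/(512m)\ge2A$, so the price is at least $m/4=\Omega(\kappa)$. ∎

*Proof for variance matching.* Take $\Sigma_0=E_m\oplus(x)$ with $x=1+(\kappa-1)/m\geq\kappa/m$. Let $n_0=3$ and $m=\lfloor\sqrt{\kappa/(24A)}\rfloor$. All features have variance $x$, so they share one inclusion probability. If $L<m/6$, this probability is below $\frac12$ by (14).

Apply (15) to the block $(x)$, with $q=\frac12$. The ratio is at least $\kappa/(12m^2)\ge2A$, so the price is at least $m/6=\Omega(\sqrt\kappa)$. ∎

*Proof for symmetric associated rules, including entropy matching.* Take $\Sigma_0=E_m$, $n_0=2$ and $m=\lceil\log\kappa\rceil$. The permutations preserving $\Sigma$ act transitively, so all features share one inclusion probability $\pi$. If $L\le\frac1{16}\log\kappa$, then (14) gives $\pi\le2L/m\le\frac18$. By association, each block is missed with probability at least
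$$(1-\pi)^m\ge e^{-2\pi m}\ge e^{-4L}\ge\kappa^{-1/4}.$$
The ratio in (15) is then at least $\sqrt\kappa/(2m)>A$. The price is therefore at least $\frac1{16}\log\kappa$, which completes the proof of Theorem 4. ∎

**Remark.** Symmetry is needed in the last bound. By (6), a typical determinantal draw has $|S|=\operatorname{tr}H+o(p)$ and $\operatorname{tr}[\Sigma(I-P_S)]=\mu\operatorname{tr}H+o(p)$. The proof of Proposition 8 uses only these two traces. Degenerate coins that always return this one set therefore have a constant price, although Theorem 1 still applies to them.

## 6 Discussion

The optimality of least squares ensembles extends to correlated features, provided that the sampler makes correlated features less likely to be selected together. Our results also bear on three neighboring methods.

* **Dropout.** LeJeune et al. (2020) show that dropout with variance-matching coins, followed by a diagonal correction, recovers ridge regression for general $\Sigma$. The second part of Theorem 1 shows that this has no analogue for ensembles, even with a full matrix correction.

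* **Leverage score sampling.** Precision-matching coins at $t=\mu$ have the same inclusion probabilities as the optimal sampler, yet their price is of the same order as that of uniform coins. Tuning $t$ does not repair them, but oversampling does. By Section 5.2, the coins $\min\{1,(2+\log\kappa)h_i\}$ have price $O(\log\kappa)$.

* **Column subset selection.** Proposition 7 is non-asymptotic and holds for every $\mu>0$. It says that independent selection of at most $\log\det(I+\Sigma/\mu)$ columns on average leaves an expected Nyström residual of at most $\mu\Sigma(\Sigma+\mu I)^{-1}$ in the semidefinite order.

We have assumed Gaussian features, an isotropic prior, a bounded condition number, and members with fewer features than examples. The optimal sampler also requires knowledge of $\Sigma$ and $\mu$. We have not quantified the effect of estimating them, and we have not determined the leading constants in Theorem 4.

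## Appendix A. Covariance of Two Least Squares Fits

**Lemma 9.** *Fix $\theta$ and let $\omega^2=\sigma^2+\|\theta\|^2$. Let $S,T$ have sizes $k,l\le(1-\varepsilon)n$, and let $\|W\|\le1$. Put $g=\sigma^2+\mathbb E(\theta-\hat\theta_S)^\top(\theta-\hat\theta_T)$. For large $n$, we have $g=O(\omega^2)$ and*
$$\mathbb E\,\Delta_S^\top W\Delta_T=\frac{\operatorname{tr}(P_SWP_T)}{n}\,g+O(\omega^2/n),$$
*with constants depending only on $\varepsilon$.*

*Proof.* Let $G=[Z,\zeta]$, a standard Gaussian $n\times(p+1)$ matrix, and pad all $p$-dimensional objects with zeros. Define
$$w_S=(\theta-\hat\theta_S,\ \sigma),\qquad r_S=Gw_S,\qquad F_S=(P_SG^\top GP_S)^{+}.$$
Then $r_S$ is the training residual and $g=\mathbb E\,w_S^\top w_T$.

*Moments.* On the range of $P_S$, the matrix $F_S$ is inverse Wishart. It satisfies
$$\Pr\big(\|F_S\|^{1/2}>x\big)\le\Big(\frac{e\sqrt n}{(n-k+1)\,x}\Big)^{n-k+1}$$
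(Halko et al., 2011, Proposition A.3). Every fixed moment of $n\|F_S\|$ is therefore $O(1)$; for $k\le1$ this is immediate.

Given $ZP_S$, the vector $\Delta_S$ is centered Gaussian with covariance at most $\omega^2F_S$. Also $\|r_S\|\le\|y\|$. Thus every fixed moment of $\|w_S\|/\omega$ and of $\|r_S\|/(\omega\sqrt n)$ is $O(1)$. In particular, $g=O(\omega^2)$.

The trace of $F_T$ has mean $l/(n-l-1)$, and its gradient has squared norm $4\operatorname{tr}F_T^3$. By the Gaussian Poincaré inequality,
$$\operatorname{tr}F_T=\frac l{n-l}+O(1/n)\quad\text{in }L^2. \tag{16}$$

*Derivatives.* Differentiating the normal equations $P_SG^\top Gw_S=0$ gives
$$\frac{\partial w_S}{\partial G_{aj}}=-F_Se_j\,r_{S,a}-F_SG^\top e_a\,w_{S,j}.$$
The Jacobian of $r_S$ with respect to column $j$ of $G$ is therefore
$$J^S_j=w_{S,j}\,(I-GF_SG^\top)-GF_Se_j\,r_S^\top .$$
The matrix $GF_SG^\top$ is a projection of rank $k$ that fixes $GF_S$, and $F_SG^\top r_S=0$. Hence
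$$\operatorname{tr}J_j^S=(n-k)\,w_{S,j},\qquad\sum_j\|J^S_j\|_F^2=(n-k)\|w_S\|^2+\|r_S\|^2\operatorname{tr}F_S. \tag{17}$$

All these functions are smooth outside an algebraic set of codimension at least two, which almost every coordinate line avoids. With the moment bounds, this places them in the Gaussian Sobolev spaces required for (16) and for the next two steps.

*Residuals.* Gaussian integration by parts in $r_S^\top r_T=\sum_{a,j}G_{aj}\,r_{S,a}\,w_{T,j}$ gives
$$\mathbb E\,r_S^\top r_T=(n-k)g-\mathbb E\big[\operatorname{tr}(F_T)\,r_S^\top r_T\big]-\mathbb E\,w_T^\top F_TG^\top r_S .$$
The last term is $O(\omega^2)$, because $\|F_TG^\top\|=\|F_T\|^{1/2}$. By (16),
$$\mathbb E\,r_S^\top r_T=\frac{(n-k)(n-l)}n\,g+O(\omega^2). \tag{18}$$

*Estimation errors.* For a standard Gaussian vector $z$ and Sobolev vector fields $f,f'$, the second-order Stein formula (Bellec and Zhang, 2021) states, after polarization, that
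$$\mathbb E\,(z^\top f-\operatorname{div}f)(z^\top f'-\operatorname{div}f')=\mathbb E\,f^\top f'+\mathbb E\operatorname{tr}(\nabla f\,\nabla f').$$
Let $u_S=G^\top r_S-(n-k)w_S$. Apply the formula with $z=G$, $f=r_Se_i^\top$ and $f'=r_Te_j^\top$. By (17), it reads
$$\mathbb E\,u_{S,i}\,u_{T,j}=\mathbf 1\{i=j\}\,\mathbb E\,r_S^\top r_T+\mathbb E\operatorname{tr}(J^S_jJ^T_i).$$

Multiply by $U_{ij}$, where $U=P_SWP_T$, and sum over $i,j$. Since $\|U\|\le1$, the last terms contribute at most
$$\mathbb E\Big[\Big(\sum_j\|J_j^S\|_F^2\Big)^{1/2}\Big(\sum_i\|J_i^T\|_F^2\Big)^{1/2}\Big]=O(n\omega^2)$$
in absolute value. The normal equations give $P_Su_S=(n-k)\Delta_S$. Therefore
$$(n-k)(n-l)\,\mathbb E\,\Delta_S^\top W\Delta_T=\operatorname{tr}(U)\,\mathbb E\,r_S^\top r_T+O(n\omega^2).$$
Substituting (18) and using $|\operatorname{tr}U|\le n$ proves the lemma. ∎

## References

A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

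P. Bellec, J.-H. Du, T. Koriyama, P. Patil and K. Tan. Corrected generalized cross-validation for finite ensembles of penalized estimators. *JRSS B*, 2025.

P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021.

L. Breiman. Random forests. *Machine Learning*, 2001.

M. Dereziński, F. Liang and M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 2018.

J.-H. Du and P. Patil. Implicit regularization paths of weighted neural representations. arXiv:2408.15784, 2024.

J. Esary, F. Proschan and D. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 1967.

N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

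T. K. Ho. The random subspace method for constructing decision forests. *IEEE TPAMI*, 1998.

D. Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

C. Launay, B. Galerne and A. Desolneux. Exact sampling of determinantal point processes without eigendecomposition. *Journal of Applied Probability*, 2020.

D. LeJeune, H. Javadi and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro and F. Krzakala. Fluctuations, bias, variance and ensemble of learners. *ICML*, 2022.

R. Lyons and J. Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. *Duke Mathematical Journal*, 2003.

C. Margossian, L. Pillaud-Vivien and L. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. *JMLR*, 2025.

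L. Mentch and S. Zhou. Randomization as regularization: a degrees of freedom explanation for random forest success. *JMLR*, 2020.

M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. *ICLR*, 2024.

R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing*, 2014.

B. Ruben and C. Pehlevan. Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. *NeurIPS*, 2023.

P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electronic Communications in Probability*, 2016.
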